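\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sharp rates and superlinear speed-up for zeroth-order random slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
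The random slice sampler updates its state inside a random $m$-dimensional subspace of $\R^d$, where $m$ processors can recover the gradient from function values. For log-concave targets with condition number $\kappa$, Pozza and Zanella proved that it converges in $\tO(\kappa d/m)$ iterations. We improve this bound for uniformly distributed subspaces, by showing that discarding random directions is at least as effective as adding Gaussian noise of a suitable variance. First, $\kappa d$ can be replaced by the normalized trace of the Hessian with its largest $\Theta(m/\log(e\kappa))$ eigenvalues removed, even if the eigenvectors vary with the position. Second, we determine the warm-start rate for each individual target, with upper and lower bounds that match up to logarithmic factors in the rate and in $m$. Third, covariance preconditioning reduces the warm-start bound to $\tO(\min\{\sqrt\kappa\,d/m,\,d^2/m^2\})$ for every target, once $m$ exceeds a polylogarithmic threshold. This is sharp, and the second term needs neither smoothness nor strong convexity. As a consequence, after a one-off preprocessing, effective samples cost $\tO(\sqrt\kappa\,d/m)$ parallel rounds each on average.
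\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo; Hit-and-run; Log-concave distributions; Effective dimension; Preconditioning; Zeroth-order sampling

\section{Introduction}

Many target distributions can be evaluated but not differentiated. With $m$ parallel processors, finite differences give the gradient along an $m$-dimensional subspace at the price of one evaluation per processor. The random slice sampler of \citet{PZ} builds on this observation: it draws such a subspace at random and resamples the state within it. Their main result, Theorem 2, states that the Kullback--Leibler divergence from a smooth and strongly log-concave target contracts by a factor $1-m/(\kappa d)$ per iteration. Multiplying by the cost of a slice update, they obtain a total of $\tO(\kappa^{5/2}d/m^{1/2})$ parallel rounds.

The rate $m/(\kappa d)$ credits one slice with the progress of $m$ separate line updates. A slice can do more, because some of its directions can compensate for the others. For instance, if the target is concentrated near a hyperplane, a random line allows almost no movement, whereas a random plane contains a direction in which the state moves freely. For non-Gaussian targets this effect is harder to quantify, since the compensation changes from point to point.

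In this paper we quantify it for general log-concave targets. We integrate out the directions of the slice one at a time, and trade each of them for a small Gaussian convolution. Every convolution smooths the target, so that the next direction can be traded for a larger one.

\subsection{Contributions of the paper}

Section \ref{sec:2} fixes the framework and treats the corresponding optimization problem. Section \ref{sec:3} states the comparison with Gaussian noise and derives our main result, Theorem \ref{thm:main}, in which $\kappa d$ is replaced by a tail sum of Hessian eigenvalues. Section \ref{sec:4} gives upper and lower bounds for each individual target (Theorem \ref{thm:two}). It then shows that covariance preconditioning turns $\kappa$ into $\min\{\sqrt\kappa,d/m\}$ (Corollary \ref{cor:pre}). The consequences for parallel rounds are Corollaries \ref{cor:eval} and \ref{cor:rounds}. Proofs are in Appendix \ref{app:A}, and the lemmas and known facts they use are in Appendix \ref{app:B}.

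We do not improve the worst-case number of rounds needed for a single draw from a cold start. For the sampler without preconditioning, Theorem \ref{thm:two} shows that $\kappa d/m$ iterations are indeed necessary when a constant fraction of the spectrum is of the largest order.

\subsection{Previous work about random slices and zeroth-order sampling}

The rate $m/(\kappa d)$ for exact slice updates is due to \citet{ALZ}, and \citet{PZ} extended it to inexact ones. These are the results closest to ours. The case $m=1$ is hit-and-run, which mixes in $\tO(d^2)$ steps on isotropic convex bodies from a warm start; see \citet{CE}, \citet{Zhang} and \citet{KV26}. We are not aware of an earlier bound that decreases quadratically in $m$. Bounds involving the full trace of the Hessian are known for other samplers \citep{CG}.

For zeroth-order sampling in general, random-walk Metropolis uses $\tO(\kappa d)$ evaluations \citep{ALPW} and can be parallelized by Picard iteration \citep{GZ}. Any first-order method can also be run at a cost of $O(d/m)$ rounds per gradient. In this way the subpolynomial samplers of \citet{OAI} and \citet{Guo} give $(\kappa d/m)(\kappa d/\epsilon)^{o(1)}$ rounds. The accelerated samplers of \citet{PBPS} and \citet{YGC} give $\tO(\sqrt\kappa\,d^{5/4}/m)$ rounds from a warm start. After rounding, which costs $\tO(d^3)$ evaluations \citep{LPST}, a draw from a warm start costs $\tO(d^2)$ evaluations \citep{KV25}. The cost per draw in Corollary \ref{cor:rounds} is polynomially smaller than all of these when $\kappa=d^a$ with $0<a<2$.

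\section{Random slice sampling}\label{sec:2}

\subsection{The abstract framework}

Let $\pi=e^{-U}$ be a probability density on $\R^d$. A parallel round consists of up to $m$ simultaneous evaluations of $U$, known up to an additive constant. Unless stated otherwise, we work under the assumption of \citet{PZ}.

\begin{assumption}\label{ass}
$U$ is twice continuously differentiable and $\lambda I\preceq\nabla^2U\preceq LI$, with $\lambda>0$. We write $\kappa=L/\lambda$.
\end{assumption}

One iteration from $x$ draws a uniformly distributed subspace $V\subseteq\R^d$ of dimension $m\le d$, and then draws the next state from the conditional law of $\pi$ on $x+V$. We denote this kernel by $P$. It is an average of orthogonal projections of $L^2(\pi)$, so that $0\preceq P^2\preceq P\preceq I$. We write $\widetilde P$ for the kernel that uses instead a law $\eta_{V,x}$ on the slice satisfying
\begin{equation}\label{eq:delta}
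\kl\big(\eta_{V,x}\mid \pi(\cdot\mid x+V)\big)\le\delta\qquad\text{for all }V,x .
\end{equation}
We also use the R\'enyi divergence $R_2(\mu\mid\pi)=\log\{1+\chi^2(\mu\mid\pi)\}$. The letters $c,C$ denote positive universal constants. The notation $\tO$ hides powers of the logarithms of all the parameters involved, including the inverse accuracy and the initial value of $U-\min U$.

Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $\nabla^2U(x)$. The quantity that replaces $\kappa d$ is
\begin{equation}\label{eq:T}
\T_k=\frac1\lambda\,\sup_{x\in\R^d}\ \sum_{i>k}\lambda_i(x),\qquad\text{which satisfies}\qquad d-k\le\T_k\le\kappa d .
\end{equation}
It places no restriction on the $k$ largest eigenvalues or on any eigenvector.

\subsection{Comparison with zeroth-order optimization}

For quadratic $U$, minimization over random slices is the sketch-and-project method \citep{GR}, whose rate is governed by tail sums of eigenvalues \citep{DR}. This suggested the definition \eqref{eq:T}. The next proposition gives such a rate for non-quadratic potentials, and also supplies a starting distribution for the sampler. Write $U_*=\min U$.

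\begin{proposition}\label{prop:opt}
Let $0\le k\le m/\{1000\log(e\kappa)\}$. For every $x$,
\[
\E\min_{x+V}U-U_*\le\Big(1-\frac{cm}{\T_k}\Big)\{U(x)-U_*\}.
\]
Moreover, if $U(x_0)\le U_*+d$, then $\mu=N(x_0,I/(2L))$ satisfies $R_2(\mu\mid\pi)\le2d+(d/2)\log(2\kappa)$.
\end{proposition}

\section{A Gaussian comparison approach}\label{sec:3}

\subsection{The general methodology}

Let $X\sim\pi$ and $Z\sim N(0,I)$ be independent, and let $\pi_s=e^{-U_s}$ be the law of $X+\sqrt sZ$. Let $Q_s$ be the kernel of the proximal sampler \citep{LST21}, which adds this noise and then draws from the posterior. Thus
\[
\ip f{Q_sf}=\E\big(\E[f(X)\mid X+\sqrt sZ]\big)^2,
\]
which is non-increasing in $s$. The kernel $Q_s$ is used only in the analysis.

Set $L_s=(s+1/L)^{-1}$. For $\alpha>0$ and $\beta\in\{0\}\cup[1,\infty)$, define
\begin{equation}\label{eq:tau}
\tau(s)=\alpha+\beta L_s,\qquad n_0=\big\lceil3\beta\log\max\{1,\beta L/\alpha\}\big\rceil .
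\end{equation}

\begin{proposition}\label{prop:comp}
Let $m\ge40n_0$, $h=m/(80\alpha)$ and $q=e^{-m/80}$.
\begin{enumerate}
\item[(a)] If $\Delta U_s\le\tau(s)$ everywhere for all $s\ge0$, then $P\preceq(1-q)Q_h+qI$.
\item[(b)] In general, let $\xi=\sup_{s\ge0}\E_{\pi_s}(|\nabla U_s|^2/\tau(s)-1)_+$. Every bounded $f$ satisfies
\[
\ip f{Pf}\le(1-q)\ip f{Q_hf}+q\|f\|_2^2+m\xi\|f\|_\infty^2 .
\]
\end{enumerate}
\end{proposition}

In the proof, one direction raises the noise level from $s$ to $s+1/\tau(s)$ with constant probability. The level therefore grows geometrically as long as the term $\beta L_s$ dominates. This is why large eigenvalues enter only through a logarithm.

\subsection{A theoretical bound on the complexity}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} and \eqref{eq:delta} hold, and let $0\le k\le m/\{1000\log(e\kappa)\}$. If $R=R_2(\mu\mid\pi)<\infty$, then for all $t\ge0$
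\[
\kl(\mu\widetilde P^t\mid\pi)\le\Big(1-\frac{cm}{\T_k+R}\Big)^tR+2t\delta .
\]
In particular, from the start in Proposition \ref{prop:opt}, accuracy $\epsilon$ is reached after $t=\tO(\T_k/m)$ iterations, provided that $\delta\le\epsilon/(4t)$.
\end{theorem}

Since $\T_k\le\kappa d$, this count is never larger than that of \citet{PZ}, up to logarithms. Any gain carries over to their bound on parallel rounds, which is the number of iterations times the cost of one update.

The gain can be arbitrarily large. If $\lambda_i(x)\le\lambda+Li^{-a}$ for a fixed $a>1$, the count is $\tO(d/m+\kappa/m^a)$, so that the speed-up is superlinear while the second term dominates. If $U(x)=|x|^2/2+\psi(|x|)$ with $\psi$ convex and $0\le\psi'(u)\le u$, then $\T_1\le2d$ however large $\psi''$ is, although the stiff direction rotates with $x$.

The next bound includes the cost of the initialization and of the slice updates.

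\begin{corollary}\label{cor:eval}
For every $k\le d/2$, one can sample from $\pi$ to total variation error $\epsilon$, starting from an arbitrary point, with $\tO\{(k+1)^3\T_k\}$ evaluations of $U$, and hence with at most that many rounds.
\end{corollary}

Thus $\tO(d)$ evaluations suffice, with only logarithmic dependence on $\kappa$, when at each point all but polylogarithmically many eigenvalues are $O(\lambda)$.

\begin{remark}[Choice of directions]
\citet{PZ} also allow coordinate subspaces, and for these Theorem \ref{thm:main} is false. Take $U(x)=|x|^2/2+\kappa(x_1-x_2)^2/2$, for which $\T_1=d-1$. The test function $x_1+x_2$ shows that the spectral gap with coordinate subspaces is $O(m^2/d^2+1/\kappa)$.
\end{remark}

\section{The rate for a given target}\label{sec:4}

\subsection{Matching upper and lower bounds}

From a warm start, the supremum in \eqref{eq:T} can be replaced by an average. Define
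\[
\J(s)=\E_{\pi_s}|\nabla U_s|^2,\qquad r(s)=s\,\J(s)\in[0,d].
\]
The function $r$ is non-decreasing, and acts as an effective dimension at noise level $s$. For a Gaussian with precision eigenvalues $\lambda_i$, it equals $\sum_is\lambda_i/(1+s\lambda_i)$.

Let $\sigma^2=\|\Cov(\pi)\|_{\rm op}$, and let $C_\pi$ be the Poincar\'e constant of $\pi$. Then $C_\pi\le1/\lambda$, and $\sigma^2\le C_\pi\le C\sigma^2\log(ed)$ by \citet{Kl}.

\begin{theorem}\label{thm:two}
Let Assumption \ref{ass} hold. Let $\mu\le M\pi$, $\epsilon\in(0,1)$, $\ell=\log(ed\kappa M/\epsilon)$ and $h>0$.
\begin{enumerate}
\item[(a)] If $m\ge C\ell\{r(h)+\ell^2\}$, then $\chi^2(\mu P^t\mid\pi)\le\epsilon$ for all $t\ge C\ell(1+C_\pi/h)$.
\item[(b)] For every $m$, the same conclusion holds with $h=m/\{\J(0)+\ell^2L\}$.
\item[(c)] If $r(h)\ge C\{m+\log^2(ed\kappa)\}$, then the spectral gap of $P$ is at most $Ch/\sigma^2$. Moreover, some $\mu\le e\pi$ has $\chi^2(\mu P^t\mid\pi)\ge c$ for all $t\le c\sigma^2/h$.
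\end{enumerate}
\end{theorem}

Let $h(j)$ solve $r(h)=j$. For $C\ell^3\le m\le cd$, the warm-start mixing time therefore lies between
\[
c\,\sigma^2/h(Cm)\qquad\text{and}\qquad\tO\{1+\sigma^2/h(cm/\ell)\}.
\]

Part (c) also shows that the tail sum in Theorem \ref{thm:main} is the right quantity for every Gaussian target. In that case $r(h)\ge\frac12\sum_i\min(1,h\lambda_i)\ge j/2$ at $h=j/(\lambda\T_j)$. Hence the gap is at most $Cj/\T_j$ for $j=\lceil C\{m+\log^2(ed\kappa)\}\rceil$, provided that $j<d$.

\subsection{Preconditioning}

\citet{PZ} suggest running the sampler on a linear image of the target. In general, no linear map reduces the condition number \citep{HL}. Nevertheless, the usual choice always improves the worst-case rate.

\begin{corollary}\label{cor:pre}
Let $\frac12I\preceq A\Cov(\pi)A^\top\preceq3I$. Run the sampler on the law of $AX$, from a start whose density with respect to that law is at most $M$. Then $\chi^2$ error $\epsilon$ is reached in $\tO\{(\sqrt\kappa\,d+\kappa)/m\}$ iterations. If $m\ge C\ell^3$, it is reached in
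\begin{equation}\label{eq:pre}
\tO\Big(\frac dm\,\min\Big\{\sqrt\kappa,\frac dm\Big\}\Big)
\end{equation}
iterations. The bound $\tO(d^2/m^2)$ holds for every log-concave target with identity covariance, without Assumption \ref{ass}, if $m\ge C\log^3(edM/\epsilon)$.
\end{corollary}

\begin{remark}[Sharpness]
Let $U(x)=\sum_iu(x_i)$ with $u'(0)=0$. Let $u''$ equal $1$ on $(-\infty,0]$, equal $\kappa$ on $[\kappa^{-1/2},\infty)$, and be monotone in between. The covariance is of order $I$.

For $h\le1$, put $w=\max(\sqrt h,\kappa^{-1/2})$ and $Y=X_1+\sqrt hZ_1$. Then $\Pr(0<Y<w)\ge cw$ and $\Pr(Y>0)\le Cw$. With $\psi(y)=\min(y_+/w,1)$, the Fisher information of $Y$ is at least $\{\E\psi'(Y)\}^2/\E\psi(Y)^2\ge c/w$. Hence $r(h)\ge cd\min(\sqrt h,h\sqrt\kappa)$. By Theorem \ref{thm:two}(c), the bound \eqref{eq:pre} is sharp up to logarithms for $C\ell^3\le m\le cd$.
\end{remark}

\begin{corollary}\label{cor:rounds}
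Let Assumption \ref{ass} hold with $\kappa\le d^2$. With $m$ processors, one can produce $N$ draws in
\[
\tO\big(d^4+\lceil N/m\rceil\sqrt\kappa\,d\big)
\]
parallel rounds. Their joint law is within $\epsilon$ in total variation of that of variables $X_1,\dots,X_N$ with marginals $\pi$ and $|\Cov\{f(X_i),f(X_j)\}|\le\epsilon\|f\|_\infty^2$ for all bounded $f$ and $i\ne j$.
\end{corollary}

The term $d^4$ is a one-off cost that we have not optimized. In this corollary the processors run separate chains, so the bound concerns the average cost of a draw and not its latency.

\appendix

\section{Proofs}\label{app:A}

The facts (F1)--(F7) and Lemmas \ref{lem:line}--\ref{lem:iso} are stated in Appendix \ref{app:B}. We write $V_j$ for the span of the first $j$ terms of a sequence of independent standard Gaussian vectors. We set $s_0=0$ and $s_{i+1}=s_i+1/\tau(s_i)$.

For Proposition \ref{prop:opt} and Theorem \ref{thm:main} we take
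\begin{equation}\label{eq:choice}
\alpha=8\lambda\T_k,\qquad\beta=8k .
\end{equation}
Since $k\le d-k\le\T_k$, we have $\beta L/\alpha\le\kappa$, and so $n_0\le25k\log(e\kappa)\le m/40$. Also, for $H=\nabla^2U(x)$,
\begin{equation}\label{eq:tr}
\tr\{H(I+sH)^{-1}\}\le\lambda\T_k+kL_s=\tau(s)/8 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:opt}}

Let $F_s(x)=\min_z\{U(z)+|x-z|^2/(2s)\}$, with $F_0=U$. Its Hessian is $H(I+sH)^{-1}$, with $H$ evaluated at the minimizer, so $\Delta F_s\le\tau/8$, where $\tau=\tau(s)$.

Fix $V_j$ and let $F(x)=\min_{x+V_j}F_s$, a differentiable convex function. Let $g\sim N(0,I)$ and $a\ge0$. The non-negative remainders $F(x\pm ag)-F(x)\mp a\ip{\nabla F(x)}g$ have expectation at most $a^2\tau/16$ each. Taking $a=2|\nabla F(x)|/\tau$ gives
\[
\E\min_\pm F(x\pm ag)\le F(x)-\frac a2|\nabla F(x)|+\frac{a^2\tau}8=F(x)-\frac{|\nabla F(x)|^2}{2\tau}.
\]
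By convexity, the right-hand side is at most
\[
\min_z\{F(z)+\tau|x-z|^2/2\}=\min_{x+V_j}F_{s+1/\tau}.
\]
Iterating, we obtain $\E\min_{x+V_m}U\le F_{s_m}(x)$. Strong convexity gives $F_s-U_*\le(U-U_*)/(1+\lambda s)$, and Lemma \ref{lem:growth} gives $\lambda s_m\ge m/(32\T_k)$. Since $m\le2\T_k$, the first claim follows.

For the second claim, smoothness gives $U(x)-U_*\le2d+L|x-x_0|^2$. By strong convexity, the maximum of $\pi$ is at least the maximum of the $N(0,I/\lambda)$ density. Hence $\mu/\pi\le e^{2d}(2\kappa)^{d/2}$. \qed

\subsection{Proof of Proposition \ref{prop:comp}}

Let $Y_{j,s}$ be the orthogonal projection of $X+\sqrt sZ$ onto $V_j^\perp$, and set
\[
a(j,s)=\E\big(\E[f(X)\mid V_j,Y_{j,s}]\big)^2 .
\]
Then $a(m,0)=\ip f{Pf}$ and $a(0,s)=\ip f{Q_sf}$.

Fix $j<m$ and $s$, and condition on $V_j$. Let $\rho=e^{-W}$ be the law of $Y_{j,s}$, and let $\phi(Y_{j,s})$ be the conditional expectation of $f(X)$. Let $P^\rho$ and $Q^\rho_u$ be the hit-and-run and proximal kernels of $\rho$.

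The space $V_{j+1}$ adds to $V_j$ a uniform direction in $V_j^\perp$. Likewise, $Y_{j,s+u}$ can be obtained from $Y_{j,s}$ by adding independent noise. Taking inner products in $L^2(\rho)$ and averaging over $V_j$, we therefore have
\[
a(j,s)=\E\|\phi\|_2^2,\qquad a(j+1,s)=\E\ip\phi{P^\rho\phi},\qquad a(j,s+u)=\E\ip\phi{Q^\rho_u\phi}.
\]

By (F2), $W$ is convex with bounded Hessian, and $\Delta W\le\sup\Delta U_s$. By (F2) and Jensen's inequality, $\E_\rho(|\nabla W|^2/\tau(s)-1)_+\le\xi$. Moreover, $\|\phi\|_\infty\le\|f\|_\infty$. Lemma \ref{lem:line} thus gives
\[
a(j+1,s_i)\le\tfrac9{10}\,a(j,s_i)+\tfrac1{10}\,a(j,s_{i+1})+\omega,
\]
with $\omega=0$ in case (a) and $\omega=\xi\|f\|_\infty^2$ in case (b). By induction,
\[
a(m,0)\le\E\,a(0,s_B)+m\omega,\qquad B\sim\mathrm{Bin}(m,1/10).
\]
Chernoff's bound gives $\Pr(B<m/20)\le q$. If $B\ge m/20$, then $s_B\ge h$ by Lemma \ref{lem:growth}. The result follows because $a(0,\cdot)$ is non-increasing. \qed

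\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:lap} and \eqref{eq:tr}, Proposition \ref{prop:comp}(a) applies with the choice \eqref{eq:choice}. It gives $\lambda h=m/(640\T_k)\le1$. Let $\theta=1-(1+\lambda h)^{-1/2}$, so that $\theta\ge\lambda h/4$.

Let $f_t$ be the density of $\mu P^t$ with respect to $\pi$, and let $D_t=\log\|f_t\|_2^2$. By (F4),
\[
e^{D_{t+1}}\le\ip{f_t}{Pf_t}\le e^{D_t}\{(1-q)e^{-\theta D_t}+q\}.
\]
Put $z=\min(\theta D_t,m/80)$. If $z\ge2$, the factor in braces is at most $2e^{-z}\le e^{-z/2}$. If $z<2$, we write it as
\[
1-(1-e^{-\theta D_t})(1-e^{-m/80})\le1-(1-e^{-z})(1-e^{-1/80})\le e^{-cz}.
\]
Thus $D_{t+1}\le D_t-c\min(\theta D_t,m)$. In particular $D_t\le R$, and therefore
\[
D_{t+1}\le\Big(1-\frac{cm}{\T_k+R}\Big)D_t .
\]

Now let $\tilde\mu=\mu\widetilde P^t$. The chain rule for path laws and \eqref{eq:delta} give $\kl(\tilde\mu\mid\mu P^t)\le t\delta$. By the Donsker--Varadhan inequality,
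\[
\kl(\tilde\mu\mid\pi)=\kl(\tilde\mu\mid\mu P^t)+\E_{\tilde\mu}\log f_t\le2\kl(\tilde\mu\mid\mu P^t)+\log\E_{\mu P^t}f_t\le2t\delta+D_t .
\]
The last assertion holds because $R=\tO(d)$ and $\T_k\ge d/2$. \qed

\subsection{Proof of Corollary \ref{cor:eval}}

Let $n=\max\{1,\lceil1000k\log(e\kappa)\rceil\}$. If $n\ge d$, apply (F7) directly to $\pi$. Otherwise, use slices of dimension $n$.

By Proposition \ref{prop:opt} and Markov's inequality, $\tO(\T_k/n)$ slice minimizations of inverse polynomial accuracy give $U(x_0)\le U_*+d$ with probability at least $1-\epsilon/3$. By Theorem \ref{thm:main} and Pinsker's inequality, $t=\tO(\T_k/n)$ exact iterations then give total variation error $\epsilon/3$. We perform each iteration with total variation error $\epsilon/(3t)$.

Restrictions of $U$ to slices satisfy Assumption \ref{ass}. By (F7), each minimization or iteration therefore costs $\tO(n^4)$ evaluations, and the total is $\tO(n^3\T_k)$. \qed

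\subsection{Proof of Theorem \ref{thm:two}}

\emph{Upper bounds.} Let $b=C'\ell$ for a large constant $C'$, and suppose that
\begin{equation}\label{eq:dom}
\tau(s)\ge2\J(s)+2b^2L_s\qquad\text{for all }s\ge0 .
\end{equation}
By (F3), the variable $S=(|\nabla U_s|-\J(s)^{1/2})_+/L_s^{1/2}$ satisfies $\pi_s(S>u)\le3e^{-u}$. Since $|\nabla U_s|^2\le2\J(s)+2L_sS^2$,
\[
\xi\le\sup_s\E(S^2-b^2)_+/b^2\le12e^{-b}.
\]
Suppose also that $m\ge40n_0$ and $0<h'\le m/(80\alpha)$. Apply Proposition \ref{prop:comp}(b) to $f_t-1$, which is bounded by $M$. With (F4) and $1-q\ge1/81$, this gives
\[
\|f_{t+1}-1\|_2^2\le(1-\gamma)\|f_t-1\|_2^2+12mM^2e^{-b},\qquad\gamma=\frac{h'}{81(h'+C_\pi)}.
\]
Consequently,
\begin{equation}\label{eq:chi}
\chi^2(\mu P^t\mid\pi)\le Me^{-\gamma t}+12mM^2e^{-b}/\gamma .
\end{equation}

For (b), take $\beta=0$, $\alpha=2\J(0)+2b^2L$ and $h'=m/(80\alpha)$.

For (a), we may assume $1/(Ld)\le h\le1/\lambda$, because $r$ is monotone, $r(1/(Ld))\le1$ and $C_\pi\le1/\lambda$. By (F1), $\J(s)\le\J(h)$ for $s\ge h$, and $\J(s)\le\J(h)L_s/L_h$ for $s\le h$. In both cases
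\[
\J(s)\le r(h)(1/h+L_s).
\]
Hence \eqref{eq:dom} holds with $\beta=2r(h)+2b^2$ and $\alpha=\beta/h$. Here $n_0\le3\beta\log\kappa+1$, so the hypothesis on $m$ allows $h'=h$.

In both parts $1/\gamma\le C\kappa db^2$. The second term in \eqref{eq:chi} is therefore at most $\epsilon/2$ for $C'$ large, which proves (a) and (b).

\medskip
\emph{Lower bound, step 1: random directions are far from a sublevel set.} Write $r=r(h)$ and $\ell_0=\log(ed\kappa)$. For each $x$, the set
\[
K_x=\{z:U_h(x+2\sqrt hz)\le U_h(x)\}
\]
is closed and convex, and contains $0$. Let $D_x$ be the distance to $K_x$, and let $E=\{x:\E D_x(Z)^2\le r/100\}$. We claim that $\pi(E)\le e^{-4\ell_0}$.

Let $y=x+\sqrt hZ$ and $p=\sqrt h\nabla U_h(y)$, and let $z$ be the point of $K_x$ nearest to $Z$. Convexity gives $U_h(x)\ge U_h(y)+\ip p{2z-Z}$, while $\E U_h(y)\ge U_h(x)$. Therefore, for each $x$,
\begin{equation}\label{eq:pz}
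\E\ip pZ\le2\E\{|p|D_x(Z)\}.
\end{equation}

Now take $x=X\sim\pi$. Then $p=\E[Z\mid y]$ and $\E|p|^2=r$. Given $y$, the law of $Z$ is $1$-strongly log-concave, so $S'=\ip{p/|p|}{Z-p}$ is $1$-sub-Gaussian. By (F3), the law of $p$ has Poincar\'e constant at most $1$.

Suppose that $\pi(E)>e^{-4\ell_0}$, and let $\E'$ denote expectation given $X\in E$. The two tail bounds imply
\[
\E'S'^2\le C\ell_0,\qquad\E'|p|\ge\sqrt{r-1}-C\ell_0 .
\]
On the other hand, $\ip pZ=|p|^2+|p|S'$. Averaging \eqref{eq:pz} over $E$ and using Cauchy--Schwarz gives
\[
(\E'|p|^2)^{1/2}\le\sqrt r/5+C\sqrt{\ell_0}.
\]
These bounds are incompatible when $r/\ell_0^2$ is large enough, which proves the claim.

\medskip
\emph{Step 2: slices of dimension $2m$ are small.} Note that $2m\le r\le d$. Let $G$ be a $d\times2m$ standard Gaussian matrix independent of $X$, and let $V'$ be its range. Draw $X'$ from the conditional law of $\pi$ on $X+V'$.

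For $x\notin E$ we have $\E D_x(Z)\ge(r/100-1)^{1/2}$. The function $G\mapsto\min_{|v|=1}D_x(Gv)$ is $1$-Lipschitz. By (F6) and Gaussian concentration, it is positive with probability at least $1-e^{-cr}$. On that event, convexity shows that $Gv\in K_x$ forces $|v|<1$. Also, $\|G\|_{\rm op}\le3\sqrt d$ with probability at least $1-e^{-d/2}$.

Thus, outside an event of probability $3e^{-4\ell_0}$, the inequality $U_h(X')\le U_h(X)$ implies $|X'-X|\le6\sqrt{hd}$. Since $(X,X')$ is exchangeable,
\begin{equation}\label{eq:radius}
\Pr(|X'-X|^2>36hd)\le6e^{-4\ell_0}.
\end{equation}

\medskip
\emph{Step 3: a slow linear function.} Let $f(x)=\ip a{x-\E X}$, with $|a|=1$ and $\Var f=\sigma^2$. Let $a'$ be the projection of $a$ onto $V'$. Draw independent standard Gaussian vectors $g_1,\dots,g_m$ in $V'$, and let $V$ be their orthogonal complement in $V'$. Then $V$ is a uniform $m$-dimensional subspace.

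Put $w=a'-m^{-1}\sum_i\ip{g_i}{a'}g_i$. Then
\[
a-w\perp V,\qquad\E[ww^\top\mid V']\preceq\frac{2|a'|^2}mI .
\]
Hence the mean conditional variance of $f$ on the slices of $V$ is at most that of $\ip wX$ on the slices of $V'$. This gives
\[
\ip f{(I-P)f}\le\frac12\E\ip w{X-X'}^2\le\frac1m\E\big(|a'|^2|X-X'|^2\big)\le72h+Ce^{-2\ell_0}\frac d\lambda .
\]
The last step uses \eqref{eq:radius}, $\E|a'|^2=2m/d$ and $\E|X-X'|^4\le Cd^2/\lambda^2$. Since $1\le r\le hLd$, the right-hand side is at most $Ch$. This proves the bound on the gap.

Finally, let $\mu=\pi(\cdot\mid f\ge0)$. One-dimensional log-concavity gives $\mu\le e\pi$ and $\E_\mu f\ge c\sigma$. By the spectral theorem, $\|f-P^tf\|_2^2\le t\ip f{(I-P)f}\le Cth$. Thus $\E_{\mu P^t}f\ge c\sigma-C\sqrt{th}$. The claim follows from $\chi^2(\mu P^t\mid\pi)\ge(\E_{\mu P^t}f)^2/\sigma^2$. \qed

\subsection{Proof of Corollary \ref{cor:pre}}

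Since $I/L\preceq\Cov(\pi)\preceq I/\lambda$, the Hessian of the transformed potential lies between $I/(3\kappa)$ and $2\kappa I$. The transformed target has Poincar\'e constant $O(\log(ed))$. For this target, (F1) and Lemma \ref{lem:iso} give
\[
\J(0)\le2\J(1/(2\kappa))=4\kappa\,r(1/(2\kappa))=\tO(\sqrt\kappa\,d+\kappa).
\]
The first bound now follows from Theorem \ref{thm:two}(b).

If $m\ge C\ell^3$, Lemma \ref{lem:iso} shows that Theorem \ref{thm:two}(a) applies with $1/h=\tO(d^2/m^2)$. Together these bounds give \eqref{eq:pre}, because $\sqrt\kappa\le d/m$ implies $\kappa\le\sqrt\kappa\,d$.

Now let $\pi$ be any centered log-concave law with identity covariance. Let $\pi'\propto\pi_se^{-s|x|^2/2}$, with $s=\{\epsilon/(edM)\}^C$. This law satisfies Assumption \ref{ass} with condition number at most $2/s^2$, and its covariance lies between $I/2$ and $3I$. The distributional gradient of $\pi$ has total mass at most $Cd$ \citep{EK}. Hence the total variation distance $\zeta$ between $\pi$ and $\pi'$ is at most $Cd^{3/2}\sqrt s$.

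The conditional laws of $\pi$ and $\pi'$ on slices differ by at most $2\zeta$ on average under $\pi$. A start $\mu\le M\pi$ is within $CM\zeta$ of a start $\mu'\le2M\pi'$, and $\mu P^i\le M\pi$ for all $i$. The two chains can therefore be coupled for $t$ steps, except with probability $CMt\zeta$.

Applying \eqref{eq:pre} to $\pi'$ with sufficiently small error, we find that $\mu P^t$ is within $\epsilon/(2M)$ of $\pi$ in total variation for $t=\tO(d^2/m^2)$. Since $\mu P^t\le M\pi$, its $\chi^2$ divergence is at most $\epsilon$. \qed

\subsection{Proof of Corollary \ref{cor:rounds}}

Use (F7) to compute $A$ and, independently on each processor, a draw from $\pi$. Each processor then runs the preconditioned chain with one-dimensional slices, at a cost of $\tO(1)$ evaluations per step, and records every $t$-th state. Up to total variation error $\epsilon$, these are independent exact stationary chains.

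If $f$ is bounded and has mean zero, then $1+f/\|f\|_\infty$ is a density bounded by $2$. By Corollary \ref{cor:pre}, $\|P^tf\|_2\le(\epsilon/2)\|f\|_\infty$ for $t=\tO(\sqrt\kappa\,d+\kappa)=\tO(\sqrt\kappa\,d)$. The covariance bound follows by Cauchy--Schwarz. \qed

\section{Technical results}\label{app:B}

\subsection{Known facts}

\begin{enumerate}
\item[(F1)] We have $0\prec\nabla^2U_s\preceq L_sI$, $\J(s)=\E_{\pi_s}\Delta U_s$ and $\J'(s)=-\E_{\pi_s}\|\nabla^2U_s\|_F^2$. Thus $-L_s\J\le\J'\le0$. It follows that $\J$ is non-increasing, while $\J(s)/L_s$ and $r(s)$ are non-decreasing.

\item[(F2)] Let $e^{-W}$ be the law of $\Pi Y$, where $Y\sim\pi_s$ and $\Pi$ is an orthogonal projection. Then $W$ is convex by Pr\'ekopa's theorem. Differentiation under the integral gives
\[
\nabla W=\E[\Pi\nabla U_s(Y)\mid\Pi Y],\qquad\nabla^2W\preceq\E[\Pi\nabla^2U_s(Y)\Pi\mid\Pi Y].
\]

\item[(F3)] Under a Poincar\'e inequality with constant $v$, a $1$-Lipschitz function exceeds its mean by $u\sqrt v$ with probability at most $3e^{-u}$ \citep{BGL}. The Brascamp--Lieb inequality, applied to functions of $\nabla U_s$, shows that the law of $\nabla U_s$ under $\pi_s$ has Poincar\'e constant at most $L_s$. This argument for gradient concentration is from \citet{LST20}.

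\item[(F4)] If $f$ is a probability density with respect to $\pi$, then $\log\ip f{Q_hf}\le(1+\lambda h)^{-1/2}\log\|f\|_2^2$. If $f$ has mean zero, then $\ip f{Q_hf}\le\|f\|_2^2/(1+h/C_\pi)$. These are the forward-step estimates in the proofs of Theorems 3 and 4 of \citet{CCSW}.

\item[(F5)] If $Y$ is centered and log-concave with identity covariance, then every gauge, symmetric or not, satisfies $\E\|Z\|\le C\log^C(ed)\,\E\|Y\|$ \citep{BK}. By a linear change of variables and Jensen's inequality, the same holds whenever $\Cov(Y)\succeq I/2$.

\item[(F6)] Let $D$ be the distance to a closed convex set $K$, and let $G$ be a $d\times n$ standard Gaussian matrix. Then $\E\min_{|v|=1}D(Gv)\ge\E D(Z)-\sqrt n-1$. This is the min-max inequality of \citet{Go}, applied to $D(z)=\max_{|u|\le1}\{\ip uz-\sup_{y\in K}\ip uy\}$.

\item[(F7)] In dimension $n$, a potential satisfying Assumption \ref{ass} can be approximately minimized with $\tO(n^2)$ evaluations \citep{LSV}. With $\tO(n^4)$ further evaluations, one can compute a matrix $A$ as in Corollary \ref{cor:pre} and sample in total variation \citep{LV}. The dependence on $\kappa$, on the accuracy and on the failure probability is polylogarithmic.
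\end{enumerate}

\subsection{Efficiency of a single random direction}

The proof of the next lemma is a duality argument based on Bochner's identity. We recall certificates of a similar kind from the analysis of hit-and-run by \citet{KV26}.

\begin{lemma}\label{lem:line}
Let $\rho=e^{-W}$ be a density on $\R^n$, with $W$ convex, of class $C^2$ and with bounded Hessian. Let $\tau>0$. Then
\[
\ip\phi{(I-P^\rho)\phi}\ge\tfrac1{10}\ip\phi{(I-Q^\rho_{1/\tau})\phi}-\omega,
\qquad\omega=\|\phi\|_\infty^2\,\E_\rho(|\nabla W|^2/\tau-1)_+ .
\]
If $\Delta W\le\tau$ everywhere, the inequality holds with $\omega=0$ for all $\phi\in L^2(\rho)$.
\end{lemma}

\begin{proof}
Let $\cL=-\Delta+\nabla W\cdot\nabla$ and $\psi=(\cL+\tau)^{-1}\phi$, and set
\[
A=\ip\phi{\cL\psi}=\|\cL\psi\|_2^2+\tau\|\nabla\psi\|_2^2 .
\]
The quantity $\ip\phi{(I-Q^\rho_{1/\tau})\phi}$ is the mean posterior variance of $\phi=\cL\psi+\tau\psi$. Each posterior is $\tau$-strongly log-concave, so that
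\begin{equation}\label{eq:QA}
\ip\phi{(I-Q^\rho_{1/\tau})\phi}\le2\|\cL\psi\|_2^2+2\tau\|\nabla\psi\|_2^2=2A .
\end{equation}

Let $S=\nabla W\nabla\psi^\top-\nabla^2\psi$. For $g\sim N(0,I_n)$, put
\[
w_g=g^\top Sg=-\rho^{-1}\partial_g(\rho\,\partial_g\psi).
\]
Then $\Pi_gw_g=0$, where $\Pi_g$ is conditional expectation on the lines parallel to $g$. Also,
\[
\E_gw_g=\tr S=\cL\psi,\qquad\E_gw_g^2\le(\cL\psi)^2+2\|S\|_F^2 .
\]
Integration by parts gives
\[
\E_\rho\|S\|_F^2=\E_\rho\big(\|\nabla^2\psi\|_F^2+|\nabla\psi|^2\Delta W\big).
\]
Bochner's identity and convexity give $\E_\rho\|\nabla^2\psi\|_F^2\le\|\cL\psi\|_2^2$. These relations hold first for $\psi\in C_c^\infty$, which is a core for $\cL$. They extend to the domain of $\cL$ because $\Delta W$ is bounded.

Let $B=\E_g\|w_g\|_2^2$. Expanding $\E_g\|\phi-\Pi_g\phi-w_g/5\|_2^2\ge0$ gives
\begin{equation}\label{eq:dual}
\ip\phi{(I-P^\rho)\phi}\ge2A/5-B/25 .
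\end{equation}
If $\Delta W\le\tau$, then $B\le3\|\cL\psi\|_2^2+2\tau\|\nabla\psi\|_2^2\le5A$. The claim then follows from \eqref{eq:QA} and \eqref{eq:dual}.

In general, the reverse Poincar\'e inequality \citep{BGL} gives $|\nabla e^{-u\cL}\phi|\le\|\phi\|_\infty/\sqrt{2u}$. Integrating against $e^{-\tau u}\,du$ yields $|\nabla\psi|^2\le2\|\phi\|_\infty^2/\tau$. Since $\|S\|_F^2\le2|\nabla W|^2|\nabla\psi|^2+2\|\nabla^2\psi\|_F^2$, we obtain
\[
B\le5\|\cL\psi\|_2^2+4\E_\rho\big(|\nabla W|^2|\nabla\psi|^2\big)\le5A+8\omega,
\]
and we conclude in the same way.
\end{proof}

\subsection{Additional technical results}

\begin{lemma}\label{lem:growth}
With $\tau$ and $n_0$ as in \eqref{eq:tau}, we have $s_i\ge(i-n_0)/(2\alpha)$ for all $i$.
\end{lemma}

\begin{proof}
The case $\beta=0$ is immediate. Otherwise, $v_i=s_i+1/L$ satisfies $v_{i+1}=v_i+v_i/(\alpha v_i+\beta)$. While $\alpha v_i<\beta$, we have
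\[
v_{i+1}\ge\{1+1/(2\beta)\}v_i\ge e^{1/(3\beta)}v_i .
\]
This phase lasts at most $n_0$ steps. Every later increment is at least $1/(2\alpha)$.
\end{proof}

\begin{lemma}\label{lem:lap}
Let $H(x)=\nabla^2U(x)$. For all $s\ge0$ and $y\in\R^d$,
\[
\Delta U_s(y)\le8\sup_x\tr\big[H(x)\{I+sH(x)\}^{-1}\big].
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Take a draw from the posterior of $X$ given $X+\sqrt sZ=y$, subtract its mean $b$, and divide by $\sqrt s$. The result $Y$ is centered and has density proportional to $e^{-f(z)-|z|^2/2}$, where $\nabla^2f(z)=sH(b+\sqrt sz)$. The covariance formula for $\nabla^2U_s$ and integration by parts give
\[
a:=s\Delta U_s(y)=d-\E|Y|^2=\E\ip Y{\nabla f(Y)} .
\]

Realize $Y=Y_0$ through the stationary diffusion $dY_u=-\{Y_u+\nabla f(Y_u)\}du+\sqrt2\,dB_u$. Then $Y=g-p$, where
\[
g=\sqrt2\int_{-\infty}^0e^u\,dB_u\sim N(0,I),\qquad p=\int_{-\infty}^0e^u\nabla f(Y_u)\,du .
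\]
Hence $a=\E(2\ip gp-|p|^2)$. Let $f^*$ be the convex conjugate of $f$. Two applications of Jensen's inequality give
\[
\E f^*(p)\le\E f^*(\nabla f(Y))=a-\E f(Y)\le a-f(0).
\]

Now let
\[
F(w)=\min_z\{f(z)+|w-z|^2/8\}=\sup_v\{\ip wv-f^*(v)-2|v|^2\}.
\]
Choosing $v=p$, we obtain $\E F(4g)\ge2a-\E f^*(p)\ge a+F(0)$. On the other hand, $\E F(4g)-F(0)\le8\sup\Delta F$. The Hessian of $F$ equals $sH(I+4sH)^{-1}$, with $H$ evaluated at some point. The claim follows.
\end{proof}

\begin{lemma}\label{lem:iso}
If $\Cov(\pi)\succeq I/2$, then $r(s)\le C\log^C(ed)\,d\sqrt s+1$ for all $s>0$.
\end{lemma}

\begin{proof}
We may assume $\E X=0$. Let $Y=X+\sqrt sZ$, $\bar u=\E U_s(Y)$ and $K=\{U_s\le\bar u+d\}$.

For every fixed $z$, integration by parts gives $\E\ip{Y-z}{\nabla U_s(Y)}=d$. By convexity, $\bar u-\min U_s\le d$. Since $U_s(0)\le\bar u$, the gauge of $K$ satisfies
\[
\|y\|_K\le\max\{1,(U_s(y)-\bar u)/d\}.
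\]
Thus $\E\|Y\|_K\le2$, and (F5) gives $\E\|Z\|_K\le C\log^C(ed)$.

The Lipschitz constant of a gauge is at most $3\E\|Z\|_K$. By Gaussian concentration, for some $b\le C\log^C(ed)$, the event $E=\{Z/b\in K\}$ satisfies $\E(|Z|^21_{E^c})\le1$. The random point $z=(Z/b)1_E$ lies in $K$, so convexity gives
\[
\E\ip z{\nabla U_s(Y)}\le\E\big\{U_s(z)-U_s(Y)+\ip Y{\nabla U_s(Y)}\big\}\le2d .
\]
Finally, $\E[Z\mid Y]=\sqrt s\nabla U_s(Y)$. Splitting according to $E$, we obtain
\[
r(s)=\sqrt s\,\E\ip Z{\nabla U_s(Y)}\le2bd\sqrt s+r(s)^{1/2},
\]
which implies $r(s)\le4bd\sqrt s+1$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Andrieu et al.(2024)]{ALPW} Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains. \emph{Ann. Appl. Probab.}
\bibitem[Ascolani et al.(2024)]{ALZ} Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
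\bibitem[Bakry et al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Bizeul and Klartag(2025)]{BK} Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.
\bibitem[Chen et al.(2026)]{PBPS} Chen, F. et al. (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\bibitem[Chen et al.(2022)]{CCSW} Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. \emph{COLT}.
\bibitem[Chen and Eldan(2022)]{CE} Chen, Y. and Eldan, R. (2022). Hit-and-run mixing via localization schemes. Preprint.
\bibitem[Chen and Gatmiry(2023)]{CG} Chen, Y. and Gatmiry, K. (2023). A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. Preprint.
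\bibitem[Derezi\'nski and Rebrova(2024)]{DR} Derezi\'nski, M. and Rebrova, E. (2024). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. \emph{SIAM J. Math. Data Sci.}
\bibitem[Eldan and Klartag(2011)]{EK} Eldan, R. and Klartag, B. (2011). Approximately Gaussian marginals and the hyperplane conjecture. \emph{Contemp. Math.} 545.
\bibitem[Gordon(1985)]{Go} Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.
\bibitem[Gower and Richt\'arik(2015)]{GR} Gower, R. M. and Richt\'arik, P. (2015). Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}
\bibitem[Grazzi and Zanella(2025)]{GZ} Grazzi, S. and Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.
\bibitem[Guo et al.(2026)]{Guo} Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
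\bibitem[Hird and Livingstone(2025)]{HL} Hird, M. and Livingstone, S. (2025). Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. \emph{J. Mach. Learn. Res.}
\bibitem[Klartag(2023)]{Kl} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.
\bibitem[Kook and Vempala(2025)]{KV25} Kook, Y. and Vempala, S. S. (2025). Sampling and integration of logconcave functions by algorithmic diffusion. \emph{STOC}.
\bibitem[Kook and Vempala(2026)]{KV26} Kook, Y. and Vempala, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. Preprint.
\bibitem[Lee et al.(2018)]{LSV} Lee, Y. T., Sidford, A. and Vempala, S. S. (2018). Efficient convex optimization with membership oracles. \emph{COLT}.
\bibitem[Lee et al.(2020)]{LST20} Lee, Y. T., Shen, R. and Tian, K. (2020). Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. \emph{COLT}.
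\bibitem[Lee et al.(2021)]{LST21} Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}.
\bibitem[Liu et al.(2026)]{LPST} Liu, Y. P., Peng, R., Stepin, A. and Tang, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
\bibitem[Lov\'asz and Vempala(2006)]{LV} Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.
\bibitem[OpenAI(2026)]{OAI} OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
\bibitem[Pozza and Zanella(2026)]{PZ} Pozza, F. and Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.
\bibitem[Yuan et al.(2026)]{YGC} Yuan, B., Guo, W. and Chen, Y. (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
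\bibitem[Zhang(2026)]{Zhang} Zhang, R. (2026). Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487.
\end{thebibliography}

\end{document}
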